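# Two obstructions to normal forms for $x$-flat control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the classification of $x$-flat control-affine systems by normal forms does not extend to three inputs. By a normal form we mean a smooth formula that gives a system and an $x$-flat output in terms of finitely many arbitrary real functions and their derivatives, subject to open conditions. We prove that no countable list of such forms covers the analytic $x$-flat three-input systems in dimension thirteen, even if each system has to be normalized near one point only. The reason is that, near an explicit family of nontriangular systems, flatness of the output forces equations of Cauchy–Riemann type. We also show that constant rank assumptions are essential for two inputs. For every odd $n\ge5$, we give a two-input system in dimension $n$ that is $x$-flat everywhere, but for which every cascade of invertible precompensators linearizing it at the origin contains one of dimension at least $n-3$. In particular, no sequence of static feedbacks and prolongations linearizes it there.

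## 1. Introduction

In this paper, we study the limits of normal form theory for flat systems
$$\Sigma:\quad \dot x=f(x)+g_1(x)u_1+\dots+g_m(x)u_m,\tag{1}$$
where $x$ ranges over an open subset of $\mathbb R^n$, $u\in\mathbb R^m$, and all data are $C^\infty$-smooth. The trajectories of a flat system are parametrized, without integration, by $m$ free functions of time (Fliess et al., 1995, 1999).

Complete lists of normal forms are known for static feedback linearizable systems (Brunovský, 1970), driftless two-input systems (Martin and Rouchon, 1994), $(x,u)$-flat systems with four states and two inputs (Pomet, 1997), and systems linearizable by one prolongation or, for two inputs, by two (Nicolau and Respondek, 2019, 2020). Nicolau, Gstöttner and Respondek (2023), referred to below as NGR, treated $x$-flat two-input systems in dimension five under a constant rank assumption. They showed that at most three prolongations linearize these systems, found a nontriangular form $NF_{13}$, and pointed to a catalogue for all flat systems as an open problem. Later work describes general triangular forms for two inputs (Gstöttner et al., 2024; Hartl et al., 2025) and for three (Hartl et al., 2026b).

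Our main goal is to answer the catalogue problem in the negative, for normal forms that contain arbitrary real functions and exhibit an $x$-flat output. Theorem 1 shows that no countable catalogue exists for $m=3$ and $n=13$. It allows arbitrary smooth formulas, imposes no bound on the differential weight, and applies at generic points. It rests on a rigidity property of a relative of $NF_{13}$, given in Theorem 2.

Our second goal concerns prolongations. At generic points, they linearize every $(x,u)$-flat two-input system (Gstöttner et al., 2019). See also Sluis's extension theorem, as presented by Clelland and Hu (2020), and the results of Nicolau et al. (2025) and Hartl et al. (2026a). Theorem 3 shows that this fails at an equilibrium, already in the class of NGR and for a flat output without any singularity.

Section 2 contains the definitions. We state the results in Section 3, discuss and illustrate them in Sections 4 and 5, and prove them in Section 6.

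## 2. Flatness

Write $\bar u^l=(u,\dot u,\dots,u^{(l)})$, and let $D$ be the total time derivative.

**Definition 1.** The system $\Sigma$ is *flat* at $(x_0,\bar u_0^l)$ if there are $m$ smooth functions $\varphi_j(x,\bar u^l)$ such that, locally, $x$ and $u$ are smooth functions of the $\varphi_j,\dot\varphi_j,\dots,\varphi_j^{(s_j)}$. For the least possible $s_j$, the number $\sum(s_j+1)$ is the *differential weight* of the *flat output* $\varphi$. The system is *$x$-flat* if $\varphi=\varphi(x)$. We call $(\Sigma,\varphi)$ an *$x$-flat pair* if $\varphi=\varphi(x)$ is a flat output at some input jet over each state of a dense set.

**Definition 2.** A *normal form* consists of fixed smooth expressions
$$f(x,A),\quad g_1(x,A),\dots,g_m(x,A),\quad\varphi(x,A),\qquad A=(A_1,\dots,A_L),$$
defined on an open set $\mathcal U$. Here $A_j$ lists the partial derivatives, up to a fixed order $N$, of an arbitrary smooth real function $a_j$. They are evaluated at real arguments $\ell_j(x,A_1,\dots,A_{j-1})$, where the maps $\ell_j$ are fixed and smooth.

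A choice of the $a_j$ defines a pair $(\Sigma,\varphi)$ on $\{x:(x,A(x))\in\mathcal U\}$, called an *instance*. Every instance is required to be an $x$-flat pair.

A *catalogue* for given $(n,m)$ is a finite or countable family of normal forms such that every $x$-flat system is, near at least one point, static feedback equivalent to an instance.

Arbitrary constants are allowed, as functions of no variables, and $\mathcal U$ encodes the regularity conditions. The forms of NGR, with the normalizations at the base point omitted, make up a catalogue for $(n,m)=(5,2)$.

We shall use two standard facts.

**(F1)** The derivatives of a flat output $\psi$ are local coordinates on the space of jets $(x,u,\dot u,\dots)$. Fix a component $\psi_l$, and put $\partial_j=\partial/\partial\psi_l^{(j)}$ and $\partial_{-1}=0$. Then
$$\partial_jD=D\partial_j+\partial_{j-1}.$$
The *order* of a function $F$ is the largest $d$ with $\partial_dF\not\equiv0$. If $F$ has order $d\geq0$, then $\dot F$ has order $d+1$ and is affine in $\psi_l^{(d+1)}$, with coefficient $\partial_dF$. This observation underlies the ruled manifold criterion of Sluis (1993) and Rouchon (1994).

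**(F2)** For an $x$-flat output, generically $\mathrm dx\in\operatorname{span}\{\mathrm d\varphi,\dots,\mathrm d\varphi^{(n)}\}$; compare Di Benedetto et al. (1989). Indeed, let $\mathcal E_j=\operatorname{span}\{\mathrm dx\}\cap\operatorname{span}\{\mathrm d\varphi,\dots,\mathrm d\varphi^{(j)}\}$. An element of $\mathcal E_{j+1}$ can be written $\dot\omega+a\,\mathrm d\varphi$, where $\omega\in\operatorname{span}\{\mathrm d\varphi,\dots,\mathrm d\varphi^{(j)}\}$ has the same leading coefficient. Since $\dot\omega$ contains no input differentials, neither does $\omega$, so $\omega\in\mathcal E_j$. Hence the increments of $\dim\mathcal E_j$ do not increase, and the sequence stabilizes for some $j\le n$.

## 3. Main results

Let $\lambda=\lambda(\beta)$ be holomorphic on the unit disc, with $\operatorname{Im}\lambda>0$. Consider
$$\Sigma_\lambda:\quad\left\{\begin{aligned}\dot z&=v,&\dot y&=\alpha+\beta v,\\ \dot\alpha&=-\lambda(2p+rq)-rp,&\dot\beta&=2p+rq,\\ \dot p&=\lambda'pq+r(i\alpha-s),&\dot q&=s,\qquad\dot s=w,\end{aligned}\right.\qquad r=v-\lambda(\beta).$$
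The variables $z,v$ are real, and $y,\alpha,\beta,p,q,s,w$ are complex. Thus $\Sigma_\lambda$ is a real-analytic control-affine system with thirteen states and three inputs $(v,w)$.

**Proposition 1.** *The map $(z,y)$ is a flat output of $\Sigma_\lambda$ at generic input jets over every state. Its differential weight is $n+m+5$, and this is minimal. If $\lambda''\not\equiv0$, then every $x$-flat output of $\Sigma_\lambda$ is locally a function of $(z,y)$.*

**Theorem 1.** *For every countable family of normal forms with $n=13$ and $m=3$, there is a $\lambda$ such that $\Sigma_\lambda$ is not static feedback equivalent, near any point, to an instance of any of them. Hence $x$-flat three-input systems in dimension thirteen have no catalogue in the sense of Definition 2.*

The next theorem identifies the obstruction.

**Theorem 2.** *Let $\mathbb B$ be a closed ball in the state space of $\Sigma_\lambda$. Let $(\Sigma,\varphi)$ be any control-affine $x$-flat pair sufficiently close to $(\Sigma_\lambda,(z,y))$ in $C^\infty(\mathbb B)$. Write $\varphi=(z,y)\in\mathbb R\times\mathbb R^2$ and $v=\dot z$.*

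(i) *There are $\mathbb R^2$-valued functions $\alpha,\beta,\rho,q$ of the state such that $(z,y,\alpha,\beta,\rho,q)$ has rank eleven and*
$$\dot y=\alpha+\beta v,\qquad\ddot y=\beta\dot v+(v-J)(\rho+vq)+m_0+m_1v.\tag{2}$$
*The $2\times2$ matrix $J$ and the vectors $m_0,m_1$ depend locally on $(z,y,\alpha,\beta)$ only.*

(ii) *The matrix $J$ has an eigenvalue $\mu$ with $\operatorname{Im}\mu>0$ and a corresponding left eigenvector $(1,E)$. They satisfy*
$$X\mu=XE=0,\qquad X=\tfrac i2\big[\partial_{\beta_2}-E\partial_{\beta_1}-\mu(\partial_{\alpha_2}-E\partial_{\alpha_1})\big].\tag{3}$$

For $\Sigma_\lambda$ itself, $\mu=\lambda$, $E=i$ and $X=\partial_{\bar\beta}-\lambda\partial_{\bar\alpha}$.

We now turn to two inputs. A smooth precompensator
$$\dot\chi=a(x,\chi,\tilde u),\qquad u=b(x,\chi,\tilde u)$$
has *dimension* $\dim\chi$. It is *invertible* at an equilibrium if, near it, $\tilde u$ is a smooth function of $x$, $\chi$ and finitely many derivatives of $u$. Invertible static feedbacks and one-fold prolongations are examples, of dimensions zero and one.

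A *cascade at the origin* is a finite sequence of invertible precompensators. Each is applied to the preceding closed loop, at an equilibrium lying over the preceding one, starting from $(x,u)=(0,0)$.

For $k\ge1$, consider the control-affine system on $\mathbb R^{2k+3}$
$$\Xi_k:\qquad\xi^{(k+1)}=u_1,\qquad\eta^{(k+1)}=u_2,\qquad\dot\zeta=\xi e^\theta,\qquad\theta=(\xi\eta)^{(k)}.$$

**Theorem 3.** *The system $\Xi_k$ is $x$-flat at every state and every input jet, and a precompensator of dimension $2k$ linearizes it at the origin. Every cascade at the origin that renders $\Xi_k$ static feedback linearizable contains a precompensator of dimension at least $2k$.*

## 4. Discussion of the results

*4.1 Discussion of Theorems 1 and 2.* In $NF_{13}$, two states enter the first derivative of an output through the single combination $z_3+z_4v_1$. In $\Sigma_\lambda$ this happens twice, for $\alpha+\beta v$ and for $p+rq$. The required cancellation in $y^{(3)}$ can be arranged through $\dot p$ and $\dot q$ only up to the factor $v-J$. What remains at the roots of $\det(v-J)$ is (3). When these roots are not real, the solutions of (3) cannot be modified freely, whereas the coefficients of a normal form can.

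The proof perturbs the $a_j$ by polynomials only, so Theorem 1 also holds if the arbitrary functions are taken real-analytic. The theorem does not exclude descriptions whose coefficients must solve differential equations, such as holomorphic coefficients. Nor does it concern forms that exhibit no $x$-flat output, or forms reached after prolongation. We do not claim that thirteen is the least possible dimension.

*4.2 Discussion of Theorem 3.* The case $k=1$ shows that Proposition 1 of NGR becomes false if their constant rank assumption is removed. Allowing more prolongations, with new feedbacks in between, does not help. As $k$ grows, no class of invertible precompensators of bounded dimension suffices.

The construction of $\Xi_k$ is modelled on the nonelementary $2\times2$ matrix of Cohn (1966), and on Nagata's (1972) device of following a flow for a time that is itself an invariant of that flow.

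## 5. Examples

*Example 5.1.* Replace $\lambda$ by $\lambda+\varepsilon\bar\beta$ in the equations for $\dot\alpha$ and $\dot\beta$, with $\varepsilon\ne0$ small. These equations give $\mu=\lambda+\varepsilon\bar\beta$ and $E=i$, so $X\mu=\varepsilon$. By Theorem 2, no $C^\infty$-small control-affine correction of $\dot p,\dot q,\dot s$ restores the flatness of $(z,y)$.

*Example 5.2.* For $\Xi_1$, on the set $\xi\neq0$, take the coordinates $(z_1,\dots,z_5)=(\xi\eta,\theta,\zeta,\xi e^\theta,\dot\xi e^\theta)$. A static feedback gives
$$\dot z_1=z_2,\quad\dot z_2=v_1,\quad\dot z_3=z_4,\quad\dot z_4=z_5+z_4v_1,\quad\dot z_5=v_2.$$
This is the form $NF'_6$ of NGR, which one prolongation linearizes. The control to be prolonged is $v_1=\eta u_1+\xi u_2+2\dot\xi\dot\eta$, and it degenerates at the origin.

## 6. Proofs

### 6.1 Proof of Proposition 1

*Step 1: flatness.* Put $P=p+rq$ and $\omega=\dot v-\lambda'P$. The equations of $\Sigma_\lambda$ give
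$$\dot\beta=2P-rq,\qquad\dot\alpha=rP-v\dot\beta,\qquad\dot P=\omega q+ir\alpha.$$
Therefore
$$\dot y=\alpha+\beta v,\qquad\ddot y=\beta\dot v+rP,\qquad y^{(3)}=\beta\ddot v+3P\dot v-2\lambda'P^2+ir^2\alpha.\tag{4}$$
The right-hand sides are holomorphic in $(\alpha,\beta,P)$, with Jacobian determinant
$$\Delta=-r\ddot v+\omega(3\dot v-4\lambda'P)+2\lambda''rP^2+2i\lambda'r^2\alpha+ivr^3.$$
Note that $r$ never vanishes. Where $\Delta\ne0$, we solve (4) for $(\alpha,\beta,P)$, and then obtain $q=(2P-\dot\beta)/r$ and $p,s,w$. So $(z,y)$ is flat, with $s_j\le6$.

Differentiating (4) also shows that $y^{(5)}$ does not contain $w$ and depends on $s$ through the term $\Delta s$.

For later use, put $\Gamma=\operatorname{Im}(\bar r\Delta)$. At a fixed state, as $|v|\to\infty$,
$$\Gamma=3(\operatorname{Im}\lambda)\dot v^2+O(v^2)\dot v+v^5+O(v^4).\tag{5}$$
For large negative $v$, it therefore has two real roots $\dot v_\pm\sim\pm(|v|^5/3\operatorname{Im}\lambda)^{1/2}$.

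*Step 2: orders.* Let $\psi$ be any flat output. Fix a component as in (F1), and let $d\ge0$ be the order of $(z,y)$. We pass freely to smaller open sets. We claim that $\partial_dy-\beta\partial_dz\not\equiv0$.

Otherwise $c=\partial_dz\neq0$, and $\beta=\partial_dy/c$ has order at most $d$. So has $\alpha=\dot y-\beta v$. Consequently
$$rp=-(\dot\alpha+\lambda\dot\beta),\qquad2p+rq=\dot\beta$$
are affine in $\psi_l^{(d+1)}$. Use $v$ as a coordinate in place of $\psi_l^{(d+1)}$.

Applying $\partial_{d+2}$ to $\dot p+r\dot q=\lambda'pq+ir\alpha$ gives $p_v+rq_v=0$. Then $(2p+rq)_{vv}=0$ gives $p_{vv}=-q_v$, and $0=(rp)_{vv}=-3rq_v$. So $p$ and $q$ have order at most $d$. Now both $s$ and $rs$ are affine in $v$, so $s$ has order at most $d$ too.

Applying $\partial_{d+1}$ to the system equations gives
$$\partial_d(\alpha,\beta,p,q)=c\,(-\lambda q-p,\ q,\ i\alpha-s,\ 0).$$
Applying $\partial_d$ to the equations for $\dot y$ and $\dot\beta$ gives
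$$\partial_{d-1}y-\beta\partial_{d-1}z=-3pc,\qquad\partial_{d-1}\beta-q\partial_{d-1}z=c(2i\alpha-3s-\lambda'q^2).$$
The $\partial_d$-derivative of the first left-hand side is $c$ times the second. Hence
$$c^2(6s+\lambda'q^2-5i\alpha)=3p\,\partial_dc.$$
Since $c$ is real, $\operatorname{Im}[\bar p(6s+\lambda'q^2-5i\alpha)]$ vanishes on an open set of states. This is false, and the claim follows.

Put $k=(\partial_dy-\beta\partial_dz)/\Delta\ne0$. From (4) and the system equations, the highest nonzero derivatives are
$$\partial_{d+3}(\alpha,\beta,P)=k(vr,-r,\omega),\quad\partial_{d+4}(p,q)=k(-r,1),\quad\partial_{d+5}s=\partial_{d+6}w=k.\tag{6}$$
Thus $s_l\ge6$ for every component, which proves minimality.

*Step 3: a plane curve.* Now let $\lambda''\not\equiv0$ and $\psi=\psi(x)$. Suppose that a component $\Psi$ of $\psi$ depends on a state other than $z,y$. Locally there are three cases:

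(a) $\Psi$ depends on $s$;

(b) $\Psi$ depends on $(p,q)$ but not on $s$;

(c) $\Psi$ depends on $(\alpha,\beta)$ but not on $(p,q,s)$.

We have $\partial_j\Psi=0$ for $j\ge1$. By (6), this equation for $j=d+5$, $d+4$ or $d+3$, respectively, is a nontrivial real-linear condition on $k$. So $k$ is a real multiple of a function $\kappa(x,v)\ne0$ that is polynomial in $v$. It is independent of $v$ in case (a), of $s$ in case (b), and of $(p,q,s)$ in case (c).

Along an integral curve of $\partial_{d+3}$, the variable $\beta$ traces a plane curve. Let $T=\pm r\kappa/|r\kappa|$ be its unit tangent, $K$ its curvature, and $K_1$ the arclength derivative of $K$. We claim that, in the coordinates $(x,u,\dot u,\dots)$, *$K$ is independent of $\ddot v$ and $K_1$ is polynomial in $\ddot v$.*

Both $T$ and $K$ have order at most $d+3$. We may therefore differentiate them along any real combination $Y$ of the $\partial_j$, $j\ge d+3$, normalized by $Y(\alpha,\beta,P)=\kappa(vr,-r,\omega)$. Such a field annihilates $z,y,v,\dot v$. This proves the claim in case (c).

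In case (b), add a multiple of $\partial_{d+4}$ to obtain $Yq\in i\mathbb R\kappa$. Then $Y\Psi=0$ determines $Yq$. Thus $Y$ preserves the functions of $v,\dot v$ and the states other than $s$, and the claim follows.

In case (a), choose a combination $V$ of $\partial_{d+4}$ and $\partial_{d+5}$ with $Vq=\kappa$ and $Vs\in i\mathbb R\kappa$. The equation $V\Psi=0$ makes $Vs$ a function of $(x,v)$. Take $Y=[V,D]$, so that $Yq=Vs-\dot\kappa$. Add multiples of $\partial_{d+5}$ and $\partial_{d+6}$ to obtain $Ys,Yw\in i\mathbb R\kappa$.

Then $Y\Psi=0$ determines $Ys$, so $Yx$ and $K$ depend on $(x,v,\dot v,w)$ only. The state components of $[Y,D]$ are $Y\dot x-D(Yx)$. Hence $[Y,D]\Psi=0$ determines $Yw$ as a polynomial in $\ddot v$, and the claim follows again.

*Step 4: contradiction.* Along these curves, $v,\dot v,\dot y,\ddot y$ are constant, while $\ddot v$ and $y^{(3)}$ are affine in the parameter. By (4), $\alpha$ and $P$ become holomorphic functions of $\beta$, with derivatives $-v$ and $-\omega/r$. So $y^{(3)}=\beta\ddot v+H(\beta)$ with $H$ holomorphic.

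Write $H_j$ for the $j$-th derivative of $H$, and $\beta_{[j]}=\partial_{d+3}^j\beta$. Put
$$W=\ddot v+H_1=-\Delta/r,\qquad\text{so that}\quad\operatorname{Im}W=-\Gamma/|r|^2.$$
We may assume $\Gamma\ne0$. With $c=\partial_dz$, differentiating $y^{(3)}$ twice and three times gives
$$W\beta_{[2]}+2c\beta_{[1]}+H_2\beta_{[1]}^2=0,\qquad W\beta_{[3]}+3(c+H_2\beta_{[1]})\beta_{[2]}+H_3\beta_{[1]}^3=0.$$
For any plane curve, $\beta_{[2]}/\beta_{[1]}=|\beta_{[1]}|(\gamma+iK)$ with $\gamma$ real, and
$$\operatorname{Im}\big[\beta_{[3]}/\beta_{[1]}-\tfrac32(\beta_{[2]}/\beta_{[1]})^2\big]=|\beta_{[1]}|^2K_1.$$
It follows that
$$\gamma=-\frac{K\operatorname{Re}W+\operatorname{Im}(H_2T)}{\operatorname{Im}W},\qquad K_1=-\operatorname{Im}\frac{\frac32H_2T(\gamma+iK)+H_3T^2}{W}.$$

The last numerator is affine in $\ddot v$. Since $K_1$ is polynomial in $\ddot v$, that numerator vanishes at the nonreal value $\ddot v=-H_1$. At this value, $\gamma=iK-\operatorname{Im}(H_2T)/\operatorname{Im}W$. Multiplying by $\overline{H_2T}$ and taking real parts, we obtain
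$$\tfrac32|H_2|^2\operatorname{Im}(H_2r\kappa)=\operatorname{Im}W\cdot\operatorname{Re}(H_3\bar H_2r\kappa).$$
At a fixed state this identity is rational in $(v,\dot v)$, so it holds for all real $(v,\dot v)$. For large negative $v$, the values of $H_2$ at the two roots $\dot v_\pm$ of $\Gamma$ are therefore linearly dependent over $\mathbb R$.

On the other hand, differentiation of $H_1=-\Delta/r-\ddot v$ gives
$$H_2=-10\lambda'\dot v^2/r^2+\big(11\lambda''q+O(1/v)\big)\dot v+O(v^2).$$
Choose the state so that $\lambda'\ne0$ and $\operatorname{Im}(\lambda''q/\lambda')\ne0$. At $\dot v_\pm$, the argument of $-r^2H_2/\lambda'$ is asymptotic to
$$-\tfrac{11}{10}\operatorname{Im}(\lambda''q/\lambda')\,v^2/\dot v_\pm.$$
These two arguments are small and have opposite signs, a contradiction. $\square$

### 6.2 Proof of Theorem 2

Take $v=\dot z$ as the first input, and write the system as $\dot x=F+hw$, with $F=f+vg$ and $h=(h_1,h_2)$. Let $D_0=F+\dot v\partial_v+\ddot v\partial_{\dot v}+\cdots$. Define
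$$\alpha=fy,\quad\beta=gy,\quad Q=F^2y,\quad P=\tfrac13(F\beta+Q_v)=\rho+vq.\tag{7}$$
Then $Q=Q_0+vQ_1+v^2q$. The functions $Y_j=D_0^jy$ satisfy
$$Y_1=\alpha+\beta v,\qquad Y_2=\beta\dot v+Q,\qquad Y_3=\beta\ddot v+3P\dot v+FQ.\tag{8}$$
Put $b=[h,F]$ and $S_j=hY_{j-1}$, with $S_j=0$ for $j\le0$. The $S_j$ are $2\times2$ matrices, polynomial in $v,\dot v,\dots$, and
$$S_j=bY_{j-2}+D_0S_{j-1}\qquad(j\ge2).\tag{9}$$
For $\Sigma_\lambda$, we have $S_1=\dots=S_5=0$, and $S_6$ is multiplication by $\Delta$. We first show that $S_1=\dots=S_5=0$ for all nearby $x$-flat pairs.

*Step 1: a rank condition.* Consider the block matrix $M_{jk}=\partial y^{(j)}/\partial w^{(k)}$, $0\le j,k\le13$. Hold $z,v,\dot v,\dots$ fixed. By (F2), the variation of the other twelve states is generically determined by that of $y,\dots,y^{(13)}$. State variations thus produce a twelve-dimensional subspace that meets the image of $M$ trivially. So
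$$\operatorname{corank}M\ge12.\tag{10}$$
The minors of $M$ are continuous in $x$ and polynomial in the input jets, so (10) holds everywhere.

Set $w=\dot w=\dots=0$. Then
$$M_{j+1,0}=D_0M_{j0}+S_{j+1},\qquad M_{j+1,k}=D_0M_{jk}+M_{j,k-1}\quad(k\ge1).$$
Hence $M_{jk}$ is $S_{j-k}$ plus a linear combination of $D_0$-derivatives of the $S_l$ with $l<j-k$.

*Step 2: rescaling.* Suppose that a sequence of $x$-flat pairs converges to $(\Sigma_\lambda,(z,y))$ in $C^\infty(\mathbb B)$, with
$$\delta=\max_{1\le j\le5}\|S_j\|^{1/(6-j)}>0.$$
Here the norm is the maximum of the coefficients over $\mathbb B$, and $\delta\to0$. We use the interpolation inequality
$$\|a\|_{C^k}\le C\|a\|_{C^0}^{1-k/l}\|a\|_{C^l}^{k/l}.$$
With $l$ large, it shows that every fixed derivative of $S_j$, $j\le5$, is $O(\delta^{6-j-1/2})$.

Evaluate at states where the maximum defining $\delta$ is attained, and pass to a subsequence along which these states converge. We may assume that $\delta^{j-6}S_j\to N_j$. Then $N_1,\dots,N_5$ are not all zero, $N_6$ is multiplication by $\Delta$, and $N_j=0$ for $j>6$. Moreover, $\delta^{j-k-6}M_{jk}\to N_{j-k}$.

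This rescaling multiplies rows and columns by nonzero numbers, so the limit satisfies (10). The limit represents multiplication by $N(\sigma)=\sum N_j\sigma^j$ on $(\mathbb R[\sigma]/\sigma^{14})^2$. By the Smith normal form, $\sigma^{12}$ divides $\det N(\sigma)$. As this determinant has degree at most twelve,
$$\det N(\sigma)=|\Delta|^2\sigma^{12}.\tag{11}$$

The matrices $N_1,\dots,N_5$ depend only on $(v,\dot v)$ and are affine in $\dot v$. For $j\le4$, this follows from (8) and (9). For $j=5$, note in addition that the coefficient $b\beta$ of $\ddot v$ in $bY_3$ is also a coefficient of $bY_2=O(\delta^2)$.

*Step 3: the limit is impossible.* Write the real-linear map $\sum_{j\le5}N_j\tau^{6-j}$ as $c\mapsto Ac+B\bar c$. Here $A$ and $B$ are polynomials in the real variable $\tau$ without constant term, and they are affine in $\dot v$. Equation (11) becomes
$$2\operatorname{Re}(\bar\Delta A)+|A|^2=|B|^2.$$
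The coefficient of $\ddot v$ gives $A=ira$ with $a$ real. Thus
$$2\Gamma a+|r|^2a^2=|B|^2.$$

Fix a large negative $v$. If $B\ne0$, the lowest terms in $\tau$ give $2\Gamma a_{\rm low}=|B_{\rm low}|^2$. By (5), the nonzero affine function $B_{\rm low}$ of $\dot v$ would then have two roots. So $B=0$, and hence $a=0$.

Being polynomial in $v$, the matrices $N_1,\dots,N_5$ all vanish, a contradiction. Therefore $S_1=\dots=S_5=0$ for all nearby $x$-flat pairs, and $y^{(j)}=Y_j$ for $j\le5$.

*Step 4: the differential equations.* By (8) and (9), both $h$ and $b$ annihilate $z,y,\alpha,\beta,P,Q$ and $FQ$.

The map $(z,y,\alpha,\beta,\rho,q)$ has rank eleven for $\Sigma_\lambda$, where $\rho=p-\lambda q$, and hence also nearby. Its fibres are tangent to $h$. So $Q$, $FQ$ and $FP$ are locally functions of these eleven variables and of $v$. For $FP$, this follows from $hFP=bP+FhP=0$.

Since $b$ is affine in $v$, the identity $b(\rho+vq)=0$ shows that the matrix $bq$ is independent of $v$. It is close to the identity matrix, its value for $\Sigma_\lambda$. Consequently, for every $k\in\mathbb C^2$, the field $V_k=k\cdot(\partial_q-v\partial_\rho)$ annihilates $P$, $Q$ and $FQ$.

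The equations $V_kQ=0$ read
$$\partial_qQ_0=0,\qquad\partial_qQ_1=\partial_\rho Q_0,\qquad\partial_\rho Q_1=I.$$
Thus $J=-\partial_\rho Q_0=-\partial_qQ_1$ is independent of both $q$ and $\rho$. This proves (2).

It follows that $F\beta=2P-(v-J)q-m_1$ and $F\alpha=Q-vF\beta$. So for a function $a(z,y,\alpha,\beta)$,
$$V_kFa=-X_ka,\qquad X_k=\big((v-J)k\big)\cdot(\partial_\beta-v\partial_\alpha).$$
The equation $V_kFQ=0$ becomes
$$(X_kJ)P+(v-J)V_kFP-X_km_0-vX_km_1=0.$$
This is a polynomial identity in $v$. Set $v=\mu$, multiply on the left by $e=(1,E)$, and differentiate with respect to $\rho$. Since the image of $\mu-J$ is $\ker e$, we obtain $e\,XJ=0$.

Applying $X$ to $eJ=\mu e$ now gives $(Xe)(J-\mu)=(X\mu)e$. The eigenvalue $\mu$ is simple, so multiplication by a right eigenvector gives $X\mu=0$. Then $Xe=(0,XE)$ is a multiple of $e$, and so $XE=0$. $\square$

### 6.3 Proof of Theorem 1

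*Step 1: invariants.* For a pair as in Theorem 2, put $I_j=\bar X^j\mu$. These functions are invariant under static feedback equivalence of pairs. For $(\Sigma_\lambda,(z,y))$,
$$I_j=\lambda^{(j)}(\beta).\tag{12}$$

They extend to smooth functions on an open set of jets of pairs, flat or not. To see this, normalize $fz=0$ and $gz=1$ by the feedback of least Euclidean norm, and use (7). Where the eleven functions are independent, interpret partial derivatives as the dual vector fields orthogonal to the fibres. Where $J=-\partial_\rho Q_0$ has nonreal eigenvalues, define $\mu,E,X$ and $I_j$ as before.

For a pair as in Theorem 2, *$I_j(x_0)$ is unchanged when $\varphi$ is composed with a diffeomorphism whose differential at $\varphi(x_0)$ is the identity.* Indeed, the first five derivatives of the new output still depend only on $x$ and on the jets of the new $v$. On the level set $\varphi=\varphi(x_0)$, the chain rule and (8) show that $v,\alpha,\beta$ are unchanged, while $Q$ and $P$ change by functions of $(\alpha,\beta,v)$. Hence $J$ is unchanged on this level set, to which $\bar X$ is tangent.

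*Step 2: the invariants depend on few parameters.* Fix a normal form and put $N'=N+3$. Suppose that an instance is equivalent to $\Sigma_\lambda$ near $x_0$, where $\lambda''\not\equiv0$. After moving $x_0$, Proposition 1 gives $\varphi=\Phi(z,y)$ for a local diffeomorphism $\Phi$. Let $G\in GL_3(\mathbb R)$ be the inverse of its differential at the base point.

Replace one arbitrary function $a$, with argument $\ell$, by $a+\varepsilon\pi$, where $\pi$ is a real polynomial. Transport the resulting instances by the fixed equivalence. For small $\varepsilon$, Theorem 2 applies to $(\Sigma_\varepsilon,\Phi^{-1}\circ\varphi_\varepsilon)$.

Complete the eleven functions of this pair to a chart by two fixed coordinates, and express $U=(\mu,E)$ in this chart. The chart and $U$ involve derivatives of the pair of order at most three. So the first variation of $U$ has the form
$$\delta U=\sum_{|\nu|\le N'}c_\nu\cdot(\partial^\nu\pi)\circ\ell,$$
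with smooth coefficients independent of $\pi$. Linearizing (3) gives $X\delta U+C\,\delta U=0$, with a matrix $C$ independent of $\pi$.

This equation holds for all $\pi$. Its terms of highest order give the polynomial identity in $\sigma$
$$\Big(\sum_{|\nu|=N'}c_\nu\sigma^\nu\Big)(\sigma\cdot X\ell)=0.$$
By descending induction on $|\nu|$, all $c_\nu$ vanish on the open set where $X\ell\ne0$. Since $\ell$ is **real**, $\bar X\ell$ vanishes outside that set. Therefore, for every $j$,
$$\bar X^j\delta U=\sum_{|\nu|\le N'}(\bar X^jc_\nu)\cdot(\partial^\nu\pi)\circ\ell,$$
and the same holds for $\overline{\delta U}$, with $\bar c_\nu$ in place of $c_\nu$.

Suppose now that the $N'$-jet of $\pi$ at $\ell(x_0)$ vanishes. Then the coordinates of $x_0$ in the chart do not vary. The variation of $I_j(x_0)$ is a linear combination of the values of $\bar X^k\delta U$ and $\bar X^k\overline{\delta U}$ at $x_0$, so it is zero. By Step 1, the same is true for the pairs $(\Sigma_\varepsilon,G\varphi_\varepsilon)$.

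For a given $M$, regard $(I_0,\dots,I_M)$ for $(\Sigma,G\varphi)$ as a smooth map $\mathcal I_M$ with values in $\mathbb C^{M+1}$. Its variables are $x$, $G$ and finitely many derivative values of the $a_j$. At the data considered above, its partial derivatives with respect to all values of order greater than $N'$ vanish. So its rank there is at most a number $R$ that depends on the normal form but **not on $M$**.

*Step 3: conclusion.* Take
$$\lambda(\beta)=i+\sum_{j\ge0}\lambda_j\beta^j,$$
with the $\lambda_j$ independent and uniformly distributed in the discs $|\lambda_j|<2^{-j-2}$. Then $\operatorname{Im}\lambda>0$ on the unit disc, and $\lambda''\not\equiv0$ almost surely. Choose $M$ with $2(M+1)>R+2$.

Suppose that $\Sigma_\lambda$ is somewhere equivalent to an instance. By (12), the $M$-jet of $\lambda$ at some $\beta$ is then a value of $\mathcal I_M$ at a point of rank at most $R$. This last event is Borel, being the projection of a closed set along a $\sigma$-compact space.

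Fix the $\lambda_j$ with $j>M$. Then $(\lambda_0,\dots,\lambda_M)$ is a smooth function of $\beta$ and of the $M$-jet of $\lambda$ at $\beta$. Composing with $\mathcal I_M$ gives a smooth map whose rank at the points in question is at most $R+2$. By the theorems of Sard and Fubini, the event has probability zero.

The union of these events over countably many normal forms still has probability zero. $\square$

### 6.4 Proof of Theorem 3

Put $\varphi=(\zeta,\eta e^{-\theta})$. Then $\dot\varphi_1\varphi_2=\xi\eta$, and so
$$\theta=(\dot\varphi_1\varphi_2)^{(k)},\qquad\xi=\dot\varphi_1e^{-\theta},\qquad\eta=\varphi_2e^\theta.$$
This is a global flat parametrization. The state is a submersion of the $4k+3$ variables $\varphi_1,\dots,\varphi_1^{(2k+1)},\varphi_2,\dots,\varphi_2^{(2k)}$. Completing it by $2k$ coordinates gives the usual linearizing endogenous precompensator.

Now take any linearizing cascade, with successive inputs $u^0=u,u^1,\dots,u^L$. Let $\psi$ be a linearizing output of the last system, vanishing at its equilibrium.

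*Step 1: transfer matrices.* Let $O$ be the ring of formal power series each involving finitely many of the $\psi_l^{(j)}$, and let $\mathbb K$ be its fraction field. Replace all variables by their Taylor series. With $t=D^{-1}$, consider the rings of formal pseudo-differential operators
$$B=O[[t]]\subset R=O((t)),\qquad\mathcal B=\mathbb K[[t]]\subset\mathbb K((t)).$$
The last one is a skew field with a discrete valuation. For transfer matrices of this kind, compare Halás (2008). Since the base point is an equilibrium, evaluation there is a ring homomorphism $R\to\mathbb R((t))$, written $T\mapsto T(0)$.

Identify $\mathrm dF$ with the row $\big(\sum_j(\partial F/\partial\psi_l^{(j)})D^j\big)_{l=1,2}$. For each system of the cascade, the linearized state equations express the state differentials as $tB$-combinations of the input differentials. Hence $\mathrm du^{j-1}=T_j\,\mathrm du^j$ with $T_j\in M_2(B)$.

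Invertibility of the precompensators gives reverse relations over $R$. Also, $\mathrm du^L$ is a matrix of $GL_2(B)$ times a diagonal matrix of powers of $D$. So all $\mathrm du^j$ and all $T_j$ belong to $GL_2(R)$.

For $T\in M_2(B)\cap GL_2(R)$, put $\delta(T)=\dim_{\mathbb K}\mathcal B^2/\mathcal B^2T$. Then
$$\delta(T)=\operatorname{ord}_t\det T(0).\tag{13}$$
Indeed, for large $N$, the left-hand side is the corank of the $O$-linear map given by right multiplication by $T$ on $(B/t^NB)^2$. The right-hand side is the corank of its value at the origin. This gives "$\le$". The same inequality holds for $T^{-1}t^N$, and on each side the two numbers add up to $2N$. So equality holds.

The matrix $T_j(0)$ is the transfer matrix of a linear feedback loop. It equals $(I-C_1G)^{-1}C_2$, where $G$ is strictly proper and $(C_1,C_2)$ is the transfer matrix of the linearized precompensator. If that precompensator has dimension $d_j$, then $\det C_2$ has a denominator of degree $d_j$. By (13),
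$$\delta(T_j)\le d_j.\tag{14}$$

*Step 2: a tree.* The rank-two $\mathcal B$-lattices in $\mathbb K((t))^2$, taken modulo powers of $t$, are the vertices of a tree (Serre, 1980, II.1.1). If $\Lambda\subset\Lambda_0$ and $\Lambda\not\subset t\Lambda_0$, then $\Lambda_0$ has a basis $e_1,e_2$ with $\Lambda=\mathcal Be_1+\mathcal Bt^\delta e_2$. Their distance is $\delta$, and the geodesic between them consists of the lattices $\Lambda+t^l\Lambda_0$, $0\le l\le\delta$.

Let $V_j$ be the vertex spanned by the rows of $\mathrm du^j$. By (14), $\operatorname{dist}(V_{j-1},V_j)\le d_j$. Put
$$\Lambda_0=\mathcal B\,\mathrm d\xi+\mathcal B\,\mathrm d\eta,\qquad c=\eta\,\mathrm d\xi+\xi\,\mathrm d\eta,\qquad\Lambda_l=\mathcal Bc+t^l\Lambda_0.$$
Then $\Lambda_0,\dots,\Lambda_k$ is a geodesic starting at $V_0$.

*Step 3: every $V_j$ is at distance at least $k$ from $\Lambda_k$.* Represent $V_j$ by a lattice $\Lambda\subset\Lambda_0$ not contained in $t\Lambda_0$. In the basis $(\mathrm d\xi,\mathrm d\eta)$, it is spanned by the rows of a matrix $Q\in M_2(B)\cap GL_2(R)$.

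Suppose that the geodesic to $V_j$ shares exactly $l\le k$ edges with $\Lambda_0,\dots,\Lambda_k$. Then each row of $Q$ lies in $\mathcal Bc+t^l\mathcal B^2$. If $l\ge1$, its coefficient of $t^0$ is $a(\eta,\xi)$ with $a\in\mathbb K$. The state coordinates $\xi$ and $\eta$ are coprime in $O$, so $a\in O$.

Subtract $ac$, divide on the left by $t$, and repeat. We find that each row lies in $Bc+t^lB^2$. Since $c$ vanishes at the origin, $t^l$ divides $Q(0)$. By (13), $\operatorname{dist}(V_0,V_j)\ge2l$. Hence
$$\operatorname{dist}(V_j,\Lambda_k)\ge(2l-l)+(k-l)=k.$$

*Step 4: the geodesic from $V_0$ to $V_L$ passes through $\Lambda_k$.* Suppose that $\xi\eta$ has order $d\ge0$ in one of the components of $\psi$. Then $\xi$ has order at least $d+k$ in that component. Otherwise $\dot\zeta=\xi e^\theta$ would have order $d+k$, with
$$\partial_{d+k}^2\dot\zeta=\xi e^\theta\big(\partial_d(\xi\eta)\big)^2\ne0,$$
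contrary to (F1).

Every lattice representing $V_L$ is spanned by rows $D^{n_1}\mathrm d\psi_1$ and $D^{n_2}\mathrm d\psi_2$. So if such a lattice contains $\mathrm d\xi$, its multiple by $t^k$ contains $c=\mathrm d(\xi\eta)$.

Represent $V_L$ by $\Lambda=\mathcal Be_1+\mathcal Bt^\delta e_2$ as in Step 2. Since $\Lambda_0\subset t^{-\delta}\Lambda$, we get
$$c\in\mathcal Bt^{k-\delta}e_1+\mathcal Bt^ke_2.$$
As $c\in\Lambda_0\setminus t\Lambda_0$, the coefficient of $e_1$ in $c$ is a unit. Thus $\delta\ge k$ and $\Lambda+t^k\Lambda_0=\Lambda_k$, as claimed.

Let $j$ be the first index for which the geodesic from $V_0$ to $V_j$ contains $\Lambda_k$. In a tree, the geodesic from $V_{j-1}$ to $V_j$ then contains $\Lambda_k$ as well. By Step 3, its length is at least $2k$. Hence $d_j\ge2k$. $\square$
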